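\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}

\title{Interpretable Multi-Response Regression under\\ Arbitrary Noise and Unknown Links via NEED}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse reduced-rank regression explains many responses through a few latent factors, each built from a few predictors. The guarantee for sequential estimation with eigen-decomposition (SEED) assumes a linear model with Gaussian noise, and its rate $\sqrt{s\log(pq)/n}$ does not improve as responses are added. We propose a polynomial-time procedure, noise-subspace estimation with eigen-decomposition (NEED), which seeks sparse factors orthogonal to a large subspace learned from the responses alone. Its error is of order $\sqrt{s\log(ep/s)/n}$ times the overlap of that subspace with the true factors. Under a Gaussian design this requires no distributional assumption on the responses. For $q$ generalized linear responses with unknown smooth links, NEED attains the rate $\sqrt{s\log(ep/s)/(nq)}$ over a polynomial range of $q$, which is optimal even when the links are known. In the fixed design setting of SEED, it adapts to an arbitrary unknown noise covariance and gains up to a factor $\sqrt q$. We prove a lower bound for each individual pair of loadings and covariance, which matches under a regularity condition on the noise spectrum.
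\end{abstract}

\textit{Running title}: NEED

\textit{Key words}: Reduced-rank regression; Sparsity; Noise subspace; Unknown link; Correlated noise; Instance optimality

\section{Introduction}

Genomic studies and social network analyses often record thousands of responses that are driven by a few combinations of predictors. Sparse reduced-rank regression describes such data by writing the coefficient matrix as a sum of unit rank layers with sparse left singular vectors. Those vectors tell the analyst which predictors form each latent factor, so their accuracy is of direct interest.

Bahadori et al. (2016) introduced SEED, which estimates the layers from a sparse generalized eigenvalue problem. Their Theorem~1 bounds the errors of the singular vectors, latent factors and layers. It assumes Gaussian noise with bounded variances and allows any correlation among the responses. In the journal version (Zheng et al., 2019) the rate is $\sqrt{s\log(pq)/n}$, for $n$ observations, $p$ predictors, $q$ responses and sparsity $s$.\footnote{The arXiv version states the rate without the factor $s$. Theorem~\ref{th:lower} below, with $q=1$, shows that this factor is needed. We therefore compare with the journal version.} For independent noise entries, Bunea et al. (2012), She (2017) and Ma et al. (2020) obtained optimal or nearly optimal rates for the coefficient matrix. Luo and Qi (2017), Uematsu et al. (2019) and Chen et al. (2020) treated correlated noise and individual layers. Zheng et al. (2020) obtained the rate $\sqrt s(n^{-1/2}+q^{-1/2})$ when the noise covariance has bounded eigenvalues. Bing et al. (2022) studied hidden factors shared by the responses.

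These results are for linear models, and their bounds for the left singular vectors do not exploit cancellation of noise across responses. Sparse canonical correlation analysis does whiten the responses, but its theory assumes a well conditioned response covariance (Gao et al., 2017; Donnat and Tuzhilina, 2024). For unknown links, the generalized lasso (Plan and Vershynin, 2016) and sparse sliced inverse regression (Lin et al., 2019) give rates of order $\sqrt{s\log p/n}$. We know of no guarantee for unknown links that improves with $q$.

Our procedure starts from the opposite end of the spectrum to SEED. It builds from the responses a subspace of $\R^n$, of dimension proportional to $n$, that is nearly orthogonal to the latent factors. It then finds the sparse combinations of predictors that avoid this subspace. Searching orthogonally to a noise subspace is the idea of MUSIC (Schmidt, 1986). Using nonlinear functions of the response goes back to inverse regression (Li, 1991) and its spline version (Fung et al., 2002). What we add is a high-dimensional error bound that is proportional to the overlap, together with sharp bounds on the overlap.

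We make three contributions. First, Theorem~\ref{th:main} gives all five types of bound in the SEED theorem, relative to an oracle that knows the factor space. Under a Gaussian design, the responses may be nonlinear, heavy tailed and dependent across observations. Second, Theorem~\ref{th:links} attains the optimal rate for generalized linear responses without knowing the links. Random designs and generalized linear models were both left open by Bahadori et al. (2016). Third, Theorems~\ref{th:gauss} and~\ref{th:lower} sharpen the SEED bounds in the original model and determine the error of the factor space instance by instance, with no restriction on $q$.

Section~\ref{sec:method} presents NEED and Section~\ref{sec:imp} its implementation. Section~\ref{sec:theory} states the results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:dis} discusses limitations. The proofs are in the Appendix.

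\section{Noise-subspace estimation with eigen-decomposition (NEED)}\label{sec:method}

\subsection{Data model and problem formulation}

We observe $X\in\R^{n\times p}$ and $Y\in\R^{n\times q}$, and write $P=X^TX/n$. The responses depend on $X$ through $XU_0$, where $U_0$ is an unknown deterministic $p\times r$ matrix of rank $r$ with at most $s$ nonzero rows. Put
\[
U=U_0(U_0^TPU_0)^{-1/2},\qquad Z=XU/\sqrt n,
\]
so that $Z$ has orthonormal columns. The norm $\|\cdot\|$ is the Euclidean or operator norm. Singular values $\sigma_j(\cdot)$ and eigenvalues are listed in decreasing order. We write $d(\wh U,U)$ for the Frobenius distance between the orthogonal projectors onto $\col(\wh U)$ and $\col(U)$.

The \emph{layers} of a rank $r$ coefficient matrix are the terms $C_k=u_kv_k^T$ of its decomposition with $P$-orthonormal $u_k$ and orthogonal $v_k$ of decreasing length. These are the layers of SEED, except that we normalize $u_k^TPu_k=1$ in place of $\|u_k\|=1$. The linear model is
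\begin{equation}\label{eq:lin}
Y=XC^*+E,\qquad C^*=\sum_{k=1}^r u_k^*v_k^{*T},\qquad \col(C^*)=\col(U_0).
\end{equation}
In this model we choose the basis $U=(u_1^*,\dots,u_r^*)$ and put $V=(v_1^*,\dots,v_r^*)$.

Whether or not \eqref{eq:lin} holds, an oracle that knew the factors could regress $Y$ on them. It would obtain
\[
C^\circ=UZ^TY/\sqrt n,\qquad\text{with layers } C_k^\circ=u_k^\circ v_k^{\circ T}.
\]
Our goal is to come close to this oracle.

\subsection{Description of NEED}

Let $N$ be an orthogonal projector in $\R^n$, computed from $Y$, with $\rank N\ge\kappa n$ for a constant $\kappa>0$. We call
\[
\nu=\|NZ\|\le 1
\]
its \emph{leakage}. The default choice $N_0$ is the spectral projector of $YY^T$ for all eigenvalues not exceeding the $\lceil n/2\rceil$th largest. It has $\kappa=1/2$. The following proposition shows that $N_0$ competes with every linear filter of the responses, whatever the noise.

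\begin{proposition}\label{prop:path}
In model \eqref{eq:lin} with $n>2r$, for every matrix $E$,
\[
\|N_0Z\|\le n^{-1/2}\max_{\|x\|=1}\ \min_{b:\,V^Tb=x}\big\{\|Eb\|+\sigma_{\lceil n/2\rceil-r}(E)\,\|b\|\big\}.
\]
\end{proposition}

Given $N$ and a working sparsity $m$, NEED has three steps. A matrix is called $m$-sparse if it has at most $m$ nonzero rows.
\begin{enumerate}
\item \emph{Pilot.} Minimize $f_1(B)=\|Y-XB\|_F^2/n$ over $m$-sparse $B\in\R^{p\times q}$ to get $\wt C$. Let $\wt Z$ hold the top $r$ left singular vectors of $X\wt C$.
\item \emph{Noise subspace regression.} Minimize
\[
f_2(B)=\|NXB\|_F^2/n+\|\wt Z^TXB/\sqrt n-I_r\|_F^2
\]
over $m$-sparse $B\in\R^{p\times r}$ to get $\wh B$.
\item \emph{Layers.} Regress $Y$ on $X\wh B$ by least squares. Return the layers $\wh C_k=\wh u_k\wh v_k^T$ of the resulting coefficient matrix, and put $\wh U=(\wh u_1,\dots,\wh u_r)$.
\end{enumerate}
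The second term of $f_2$ serves only to fix the scale. The accuracy comes from the first term, whose residual at the truth has size $\nu$.

\section{Implementation of NEED}\label{sec:imp}

\subsection{Basic implementation}

Both minimizations are carried out by $T$ steps of iterative hard thresholding,
\begin{equation}\label{eq:iht}
B_0=0,\qquad B_{t+1}=H_m\big(B_t-\tfrac{\phi}{4}\nabla f(B_t)\big).
\end{equation}
Here $H_m$ keeps the $m$ rows of largest norm, and $\phi$ is the constant in Condition~\ref{c:se}. All our bounds are for these iterates. With $N=N_0$ the cost is $O(n^2q+n^3+T(npq+n^2r))$. No estimate of the noise level or covariance is needed.

\subsection{Nonlinear features}\label{sec:nl}

For unknown links of smoothness $\beta$, suppose there are $2n$ observations, split into two halves. Run NEED with $N_0$ on the first half. Let $\wh V=(\wh v_1,\dots,\wh v_r)$ be the result and $\bar y$ the mean response of that half. On the second half form the scores
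\[
t_i=\wh V^T(y_i-\bar y)/q\in\R^r.
\]
Let $I$ index the $\lceil2\kappa n\rceil$ scores of smallest maximum norm, and let $\wh R$ be the largest of these norms. Cut $[-\wh R,\wh R]^r$ into $J^r$ equal cubes. Here $J$ is the largest integer for which the piecewise polynomials of degree less than $\beta$ form a space of dimension at most $\kappa n$.

Let $N$ project onto the vectors supported on $I$ that are orthogonal to $(\pi(t_i))_{i\in I}$ for every such piecewise polynomial $\pi$. Then $\rank N\ge\kappa n$. Run NEED on the second half with this $N$.

\section{Nonasymptotic properties of NEED}\label{sec:theory}

For $\delta\in(0,1)$ put
\[
\ell=\log(e/\delta),\qquad \eps^2=\{m\log(ep/m)+\ell\}/n .
\]
Positive constants $c,C$ depend only on $r,\phi,\kappa,K$ unless stated otherwise, and $\lesssim$ hides such a constant. In all upper bounds we assume
\begin{equation}\label{eq:standing}
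256\,s/(\kappa\phi^2)^2\le m\le p,\qquad \eps\le c,\qquad T\ge C\log n .
\end{equation}
Thus $m$ may be taken to be a constant multiple of $s$.

\subsection{Technical conditions}

\begin{condition}[Sparse eigenvalues]\label{c:se}
$\phi\|h\|^2\le h^TPh\le\phi^{-1}\|h\|^2$ whenever $\|h\|_0\le2m$.
\end{condition}

\begin{condition}[Rotational symmetry]\label{c:sym}
One of the following holds.

(a) $X$ is fixed, model \eqref{eq:lin} holds, and for every orthogonal $O$ the matrix $OE$ has the law of $E$ and $N(OY)=ON(Y)O^T$.

(b) The rows of $X$ are i.i.d.\ $\mathcal N(0,\Sigma_x)$, $Y$ is conditionally independent of $X$ given $XU_0$, and $N$ is any measurable function of $Y$.
\end{condition}

\begin{condition}[Signal strength]\label{c:sig}
$\|Y\|_F^2\le Knq$ and $\|v_r^\circ\|^2\ge q/K$.
\end{condition}

\begin{condition}[Unknown links]\label{c:link}
The pairs $(x_i,y_i)$ are i.i.d.\ copies of $(x,y)$, where $x\sim\mathcal N(0,\Sigma_x)$, $2\phi I\preceq\Sigma_x\preceq(2\phi)^{-1}I$ and $U_0^T\Sigma_xU_0=I$. Given $z=U_0^Tx$, the vector $y$ is independent of $x$, has covariance at most $KI_q$, and its $j$th coordinate has mean $h_j(w_j^Tz)$. The unknown $w_j$ satisfy $\|w_j\|\le1$ and $q^{-1}\sum_jw_jw_j^T\succeq I/K$. Each unknown link $h_j$ is $C^\beta$ for an integer $\beta\ge1$, with $|h_j(0)|$ and the derivatives of orders $1,\dots,\beta$ bounded by $K$. Finally, $h_j'\ge\underline h$ for a fixed positive continuous function $\underline h$.
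\end{condition}

\begin{condition}[Gaussian linear model]\label{c:gauss}
$X$ is fixed and \eqref{eq:lin} holds with i.i.d.\ $\mathcal N(0,\Sigma)$ rows of $E$. Moreover $\tr\Sigma\le Kq$, $\|v_1^*\|^2\le Kq$, and $\|v_k^*\|^2-\|v_{k+1}^*\|^2\ge q/K$ for $k\le r$, where $v_{r+1}^*=0$.
\end{condition}

Condition~\ref{c:se} is the usual sparse eigenvalue condition. SEED imposes its restricted isometry condition just above the sparsity of one layer and presumes an exact solver for a nonconvex problem. We count the rows used by all layers, which costs at most a factor $r$, and we enlarge the level by a constant factor to obtain polynomial time.

Part (a) of Condition~\ref{c:sym} covers Gaussian noise with any covariance when $N=N_0$. Part (b) places no restriction on how $Y$ is generated from the factors. Condition~\ref{c:sig} concerns only the realized data. Condition~\ref{c:link} allows any mixture of linear, logistic and probit responses with bounded intercepts.

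Condition~\ref{c:gauss} is the setting of the SEED theorem, with the last singular value also bounded below. Only the average noise variance is bounded, so $\|\Sigma\|$ may be of order $q$. Bounded singular values with constant gaps force $r$ to be bounded, there as here.

\subsection{Main results}

\begin{theorem}[Estimation and prediction for general responses]\label{th:main}
Suppose Condition~\ref{c:sym} holds, and let $\eta=\eps\nu+e^{-cT}$. Outside an event of probability $\delta$, whenever Conditions~\ref{c:se} and~\ref{c:sig} hold,
\[
d(\wh U,U)\le C\eta .
\]
If in addition $\|v_k^\circ\|^2-\|v_{k+1}^\circ\|^2\ge q/K$ for $k<r$, then for suitable signs and all $k\le r$,
\begin{align*}
\|\wh u_k-u_k^\circ\|+n^{-1/2}\|X(\wh u_k-u_k^\circ)\|&\le C\eta,\\
q^{-1/2}\|\wh v_k-v_k^\circ\|&\le C\eps\eta,\\
q^{-1/2}\|\wh C_k-C_k^\circ\|_F+(nq)^{-1/2}\|X(\wh C_k-C_k^\circ)\|_F&\le C\eta .
\end{align*}
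\end{theorem}

The cost of searching among the predictors is thus multiplied by the leakage. Under a Gaussian design there is no further cost for learning $N$, however complicated the rule.

Together with Proposition~\ref{prop:path}, the theorem covers every noise matrix $E$ that is independent of a Gaussian design. No moments, centering or independence of rows are required. For instance, suppose $\rank E<n/2-r$ and the row space of $E$ meets $\col(V)$ only at zero. Then $\nu=0$, and the factor space is recovered exactly as $T\to\infty$.

\begin{theorem}[Unknown links]\label{th:links}
Suppose Condition~\ref{c:link} holds, and let the constants depend also on $\delta$, $\beta$ and $\underline h$. If $\kappa$ is a sufficiently small constant and $\eps^2\log n\le c$, then with probability at least $1-\delta$ the estimator of Section~\ref{sec:nl} satisfies
\[
d(\wh U,U_0)\le C\sqrt{\frac{m\log(ep/m)}{n}}\,\big(q^{-1/2}+n^{-\beta/r}\big).
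\]
Conversely, let $\Sigma_x=I$, $2r\le s\le p/4$ and $C\le s\log(ep/s)\le n$. Let the $w_j$ be known, and let the responses be conditionally independent and either linear with standard normal noise or logistic. Then every estimator has $d(\wh U,U_0)\ge c\sqrt{s\log(ep/s)/(nq)}$ with probability at least $1/2$ for some $U_0$.
\end{theorem}

For $m\asymp s$ and $q\le n^{2\beta/r}$ the two bounds agree, so ignorance of $q$ different link functions costs only a constant factor.

We now return to the model of SEED. Let $\lambda_1\ge\dots\ge\lambda_q$ be the eigenvalues of $\Sigma$. Define $\mu_a^2=n^{-1}\sum_{j>a}\lambda_j^2$ and
\begin{equation}\label{eq:tau}
\tau(\mu)^2=\max_{\|x\|=1}\ \min\big\{b^T\Sigma b+\mu^2(\|g\|^2+w^T\Sigma w):\ b=Vg+\Sigma w,\ V^Tb=x\big\}.
\end{equation}
Put $\Gamma=\Sigma+VV^T$. When $\Sigma$ is nonsingular, the least value of $\|g\|^2+w^T\Sigma w$ for given $b$ is $b^T\Gamma^{-1}b$. Hence
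\begin{equation}\label{eq:tau2}
\tau(\mu)^{-2}=\lambda_{\min}\big(V^T(\Sigma+\mu^2\Gamma^{-1})^{-1}V\big).
\end{equation}
So $\tau(0)$ is the noise level of generalized least squares with $V$ and $\Sigma$ known. The term $\mu^2\Gamma^{-1}$ is the price of not knowing them. We also define two quantities that involve neither $s$ nor $p$:
\[
\omega^2=\frac{\tr\Sigma+\ell\|\Sigma\|}{nq},\qquad
\rho^2=\Big\{\frac{\ell\|V^T\Sigma V\|}{nq^2}+\frac{\ell^2\tr\Sigma^2}{n^2q^2}\Big\}\mathbf 1\{r\ge2\}.
\]

\begin{theorem}[Arbitrary noise covariance]\label{th:gauss}
Suppose Conditions~\ref{c:se} and~\ref{c:gauss} hold and $N=N_0$. Let $\eta=\eps\,\tau(\mu_{n/8})+e^{-cT}$. With probability at least $1-\delta$ we have $d(\wh U,U)\le C\eta$ and, for suitable signs and all $k\le r$,
\begin{align*}
\|\wh u_k-u_k^*\|+n^{-1/2}\|X(\wh u_k-u_k^*)\|&\le C(\eta+\rho),\\
q^{-1/2}\|\wh v_k-v_k^*\|&\le C(\omega+\eps\eta),\\
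q^{-1/2}\|\wh C_k-C_k^*\|_F+(nq)^{-1/2}\|X(\wh C_k-C_k^*)\|_F&\le C(\eta+\omega).
\end{align*}
\end{theorem}

Take $w=0$ in \eqref{eq:tau} and use $\mu_a^2\le\|\Sigma\|\tr\Sigma/n$. This gives $\tau(\mu_{n/8})^2\lesssim\|\Sigma\|/q\lesssim1$. Also $\rho\lesssim\omega\lesssim\sqrt{\ell/n}$. So for $m\asymp s$ every bound is at most of the order of the SEED bound, and $\log q$ has disappeared. If $q\le n/8$, then $\mu_{n/8}=0$ and NEED matches generalized least squares, whatever the condition number of $\Sigma$.

The next theorem holds for each pair $(V,\Sigma)$ separately. The statistician is told this pair up to a common rotation of the responses.

\begin{theorem}[Instance-wise lower bound]\label{th:lower}
There is an absolute integer $L$ with the following property. Let $X$ be fixed and satisfy Condition~\ref{c:se} with $m=s$. Let $2r\le s\le p/4$ and $C\le s\log(ep/s)\le n$. Fix any $V$ of rank $r$ and any nonsingular $\Sigma$. Consider the models $Y=XU(OV)^T+E$ with i.i.d.\ $\mathcal N(0,O\Sigma O^T)$ rows of $E$, where $U$ is $s$-sparse, $U^TPU=I$ and $O$ is orthogonal. Then
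\[
\inf_{\wh U}\ \sup_{U,O}\ \Pr\Big(d(\wh U,U)\ge c\min\Big\{1,\ \tau(\mu_{Ln})\sqrt{s\log(ep/s)/n}\Big\}\Big)\ge\frac12 .
\]
\end{theorem}

The two noise levels $\tau(\mu_{n/8})$ and $\tau(\mu_{Ln})$ are equal if $q\le n/8$. They are of the same order if
\begin{equation}\label{eq:reg}
\lambda_{\min(q,2Ln)}\ge c\,\lambda_{\lfloor n/8\rfloor+1}.
\end{equation}
Indeed, for $q\ge2Ln$ this condition gives $\mu_{n/8}\lesssim\mu_{Ln}$. For $q<2Ln$ it gives $\mu_{n/8}\lesssim\lambda_q$, so that $\mu_{n/8}^2\Gamma^{-1}\preceq C\Sigma$ in \eqref{eq:tau2}.

Condition \eqref{eq:reg} holds for polynomially decaying spectra. It also holds for factor models with at most $n/8$ factors and a well conditioned idiosyncratic part. In these cases NEED is rate optimal for the factor space at every $(V,\Sigma)$ allowed by Condition~\ref{c:gauss}. For $r=1$ it is rate optimal for $u_1^*$ itself.

\section{Examples}\label{sec:ex}

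\paragraph{Binary responses.} Logistic and probit links satisfy Condition~\ref{c:link} for every $\beta$. If $q$ grows at most polynomially in $n$, a large enough $\beta$ gives the squared error $s\log(ep/s)/(nq)$. This is smaller by a factor $q$ than the rates for unknown links quoted in the Introduction.

\paragraph{Strong noise factors.} Let $\Pi$ project onto the top $k\le n/8$ eigenvectors of $\Sigma$. Suppose $\lambda_{k+1}\lesssim1$ and $\sigma_r((I-\Pi)V)^2\ge cq$. Choosing $b=(I-\Pi)Vg$ in \eqref{eq:tau} gives
\[
\tau(\mu_{n/8})^2\lesssim 1/q+1/(n\lambda_k).
\]
For example, let $r=1$ and let the noise be equicorrelated with a constant positive correlation. Let the angle between $v=v_1^*$ and the vector of ones be bounded away from multiples of $\pi/2$. NEED then estimates $u_1^*$ with squared error of order $s\log(ep/s)/(nq)$. Least squares has mean squared error $s\,v^T\Sigma v/(n\|v\|^4)\asymp s/n$ for the latent factor, even when $v$ and the support are known.

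\paragraph{A weak noise factor is harder than a strong one.} Let $q\ge2Ln$, $r=1$, $v=\sqrt{q/2}\,(e_1+e_2)$ and $\Sigma=I+\lambda e_1e_1^T$. Then $\mu_{n/8}\asymp\mu_{Ln}\asymp\sqrt{q/n}$. For $\lambda=q$, the previous example gives $\tau^2\lesssim1/q$. Now let $\lambda=\sqrt{q/n}$. Every $b$ in \eqref{eq:tau} has $(b_1-b_2)^2\le(2+\lambda)w^T\Sigma w$. Its cost is therefore at least
\[
\lambda b_1^2+c\lambda(b_1-b_2)^2\ge c\lambda(b_1+b_2)^2\asymp(nq)^{-1/2},
\]
although $\tau(0)^2\le2/q$. By Theorem~\ref{th:lower}, no estimator can match generalized least squares here when $q\gg n$.

\section{Discussion}\label{sec:dis}

NEED reduces the estimation of sparse latent factors to an unsupervised task: finding a large subspace with small leakage. One theorem then handles correlated noise, arbitrary noise and unknown links.

Several questions remain. We have taken the rank to be known and bounded, and the signal to be as strong as in the SEED theorem. Beyond rotation invariant noise we need a Gaussian design. We do not claim that the terms $\rho$, $\omega$, $\eps\eta$ and $n^{-\beta/r}$ are optimal. When \eqref{eq:reg} fails, the bounds of Theorems~\ref{th:gauss} and~\ref{th:lower} differ through the indices $n/8$ and $Ln$. We have not studied numerical performance.

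\appendix
\section{Proofs}

We use the following standard facts. In them, $G$ has i.i.d.\ standard normal entries and $A\succeq0$.
\begin{enumerate}
\item[(F1)] If $O$ is Haar distributed on $SO(k)$ and $F$ is $1$-Lipschitz in the Frobenius norm, then $\Pr(|F(O)-\E F(O)|>t)\le2e^{-ckt^2}$. For a $1$-Lipschitz function of $G$ the bound is $2e^{-ct^2}$ (Vershynin, 2018, Chapter~5).
\item[(F2)] If $G$ is $a\times b$ with $a\ge b$, its singular values lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
\item[(F3)] If $G$ has $k$ rows and $t\ge k$, then $\|GAG^T-(\tr A)I\|\le C(\sqrt{t\tr A^2}+t\|A\|)$ with probability at least $1-2e^{-t}$. This is Bernstein's inequality on a $1/4$-net of the sphere.
\item[(F4)] If a symmetric matrix has eigenvalue gaps at least $\gamma$, a symmetric perturbation $\Delta$ moves each unit eigenvector by at most $C\|\Delta\|/\gamma$, up to sign (Yu et al., 2015).
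\end{enumerate}
By \eqref{eq:standing}, $n$ exceeds a large constant, and events of probability $Ce^{-cn}$ have probability at most $\delta/10$.

\subsection{Proof of Proposition~\ref{prop:path}}

If $V^Tb=x$, then $\sqrt n\,Zx=Yb-Eb$. Since $Y-E$ has rank $r$, we have $\|N_0Y\|=\sigma_{\lceil n/2\rceil}(Y)\le\sigma_{\lceil n/2\rceil-r}(E)$. Apply $N_0$ to the first identity. \qed

\subsection{Proof of Theorem~\ref{th:main}}

The first lemma follows Jain et al. (2014) and Liu and Barber (2020). We include the proof for row sparsity.

\begin{lemma}\label{lem:iht}
Let $f$ be quadratic, with second order part $Q$ satisfying $a_-\|\Delta\|_F^2\le Q(\Delta)\le a_+\|\Delta\|_F^2$ for $2m$-sparse $\Delta$. Let $m\ge4(a_+/a_-)^2s$. Hard thresholding from $B_0=0$ with step size $1/(2a_+)$ gives, for every $s$-sparse $B^\circ$,
\[
f(B_T)\le f(B^\circ)+a_+\{1-a_-/(2a_+)\}^{T-1}\|B^\circ\|_F^2 .
\]
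\end{lemma}

\begin{proof}
Let $B$ and $B_+=H_m(W)$ be consecutive iterates, where $W=B-\nabla f(B)/(2a_+)$. Then $B_+$ minimizes
\[
F(B')=f(B)+\langle\nabla f(B),B'-B\rangle+a_+\|B'-B\|_F^2
\]
over $m$-sparse $B'$. Hence $f(B_+)\le F(B_+)\le f(B)$.

Let $\varpi$ be the least norm of a retained row of $W$. Suppose $j$ nonzero rows of $B^\circ$ are not retained, and let $\gamma$ be their total Frobenius norm. Then
\[
\langle B^\circ-B_+,W-B_+\rangle\le\varpi\gamma\sqrt j,\qquad \|B^\circ-B_+\|_F^2\ge\gamma^2+(m-s+j)\varpi^2 .
\]
Since $j\le(s/m)(m-s+j)$, the inner product is at most $\frac12\sqrt{s/m}\,\|B^\circ-B_+\|_F^2$. Therefore $F(B^\circ)-F(B_+)\ge(a_+-a_-/2)\|B^\circ-B_+\|_F^2$. Also $F(B^\circ)\le f(B^\circ)+(a_+-a_-)\|B^\circ-B\|_F^2$. Together these give
\[
f(B_+)-f(B^\circ)+(a_+-a_-/2)\|B_+-B^\circ\|_F^2\le(a_+-a_-)\|B-B^\circ\|_F^2 .
\]
If $f(B_t)\le f(B^\circ)$ for some $t\le T$, we are done by monotonicity. Otherwise the squared distance to $B^\circ$ contracts by a factor at most $1-a_-/(2a_+)$ at each step, and the last display gives the claim.
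\end{proof}

\paragraph{Step 1: a random rotation.} Given the data, let $O$ be Haar distributed on the rotations of $\R^n$ that fix $\col(Z)$ pointwise. Under Condition~\ref{c:sym}(a), the triples $(X,Y,N)$ and $(X,OY,ONO^T)$ have the same law.

Under Condition~\ref{c:sym}(b), write
\[
X=XU_0(U_0^T\Sigma_xU_0)^{-1}U_0^T\Sigma_x+X'.
\]
The matrix $X'$ has i.i.d.\ centered Gaussian rows and is independent of $(XU_0,Y)$. Hence $(X,Y,N)$ and $(O^TX,Y,N)$ have the same law.

The algorithm, the conditions and the claimed bounds depend on the data only through $X^TX$, $X^TY$, $X^TNX$ and $\|Y\|_F$. In both cases we may therefore replace $(Y,N)$ by $(OY,ONO^T)$ and condition on everything but $O$. This replacement leaves $\nu$, $C^\circ$ and $\|Y\|_F$ unchanged.

For $|S|\le2m$ let $\Pi_S$ project onto $\mathcal L_S=(I-ZZ^T)\col(X_S)$. There are at most $(ep/m)^{2m}$ such sets. We claim that with probability at least $1-\delta$, for all such $S$ and all $\xi\in\mathcal L_S$,
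\begin{equation}\label{eq:rot}
\|\Pi_SY\|_F\lesssim\eps\|Y\|_F,\qquad \|Z^TN\xi\|\lesssim\eps\nu\|\xi\|,\qquad \|N\xi\|^2\ge\tfrac\kappa2\|\xi\|^2 .
\end{equation}
Let $A$ be a fixed matrix with columns orthogonal to $Z$. The function $O\mapsto\|\Pi_SOA\|_F$ is $\|A\|$-Lipschitz and has second moment at most $2m\|A\|_F^2/(n-r)$. By (F1) and a union bound, it is $\lesssim\eps\|A\|_F$ for all $S$. Taking $A=(I-ZZ^T)Y$ and $A=(I-ZZ^T)NZ$ gives the first two bounds.

For the third, let $\Pi'\preceq N$ project onto $\col(N)\cap\col(Z)^\perp$, whose dimension is at least $\kappa n-r$. For unit $\xi\in\mathcal L_S$, the variable $\xi^TO\Pi'O^T\xi$ is $2$-Lipschitz in $O$ and has mean at least $3\kappa/4$. Apply (F1) on $1/4$-nets of the unit spheres of the $\mathcal L_S$, each with at most $9^{2m}$ points. The deviation from the mean is then uniformly at most $C\eps\le\kappa/4$.

The rest of the proof is deterministic. We use Lemma~\ref{lem:iht} with $a_-=\kappa\phi/4$ and $a_+=2/\phi$. We choose the basis $U=(u_1^\circ,\dots,u_r^\circ)$, so that $V^\circ=Y^TZ/\sqrt n$ has columns $v_k^\circ$.

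\paragraph{Step 2: the pilot.} Let $D=X(\wt C-C^\circ)$ and note that $XC^\circ=ZZ^TY$. Lemma~\ref{lem:iht} with $B^\circ=C^\circ$, followed by \eqref{eq:rot}, gives
\[
\|D\|_F^2\le2\langle(I-ZZ^T)Y,D\rangle+Ce^{-cT}nq\lesssim\eps\sqrt{nq}\,\|D\|_F+\eps^2nq .
\]
So $\|D\|_F\lesssim\eps\sqrt{nq}$, and Condition~\ref{c:sig} gives $\sigma_r(X\wt C)\ge c\sqrt{nq}$. Since $(I-ZZ^T)X\wt C=(I-ZZ^T)D$,
\begin{equation}\label{eq:pilot}
\|(I-ZZ^T)\wt Z\|\le\|D\|/\sigma_r(X\wt C)\lesssim\eps .
\end{equation}
In particular the singular values of $R=\wt Z^TZ$ lie in $[1-C\eps^2,1]$.

\paragraph{Step 3: the noise subspace regression.} For a $2m$-sparse vector $h$ write $Xh/\sqrt n=Za+\xi$ with $\xi\in\mathcal L_S$. By \eqref{eq:rot} and \eqref{eq:pilot},
\begin{align*}
\|N(Za+\xi)\|^2+\|\wt Z^T(Za+\xi)\|^2
&\ge\tfrac\kappa2\|\xi\|^2+(1-C\eps^2)\|a\|^2-C\eps\|a\|\|\xi\|\\
&\ge\tfrac\kappa4h^TPh .
\end{align*}
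The left side is at most $2h^TPh$. So Lemma~\ref{lem:iht} applies to $f_2$.

Take $B^\circ=UH_0$ with $H_0=(Z^TNZ+R^TR)^{-1}R^T$. The singular values of $H_0$ lie in $[1/3,2]$, and
\[
Z^TNZH_0+R^T(RH_0-I)=0 .
\]
Hence $\|RH_0-I\|\lesssim\nu^2$, and the matrix $M=NZH_0+\wt Z(RH_0-I)$ satisfies $Z^TM=0$.

Let $\Delta=\wh B-B^\circ$ and $\Xi=(I-ZZ^T)X\Delta/\sqrt n$. By \eqref{eq:rot} and \eqref{eq:pilot},
\[
|\langle\nabla f_2(B^\circ),\Delta\rangle|=2|\langle M,\Xi\rangle|\lesssim(\eps\nu+\eps\nu^2)\|\Xi\|_F .
\]
Lemma~\ref{lem:iht} now gives $\|X\Delta\|_F^2/n\lesssim\eps\nu\|X\Delta\|_F/\sqrt n+e^{-cT}$. Thus $\|X\Delta\|_F/\sqrt n\lesssim\eta$. Note that $\eta\lesssim\eps$.

\paragraph{Step 4: the layers.} By Step 3, $X\wh B/\sqrt n$ has singular values at least $1/4$. Let $\wh Z=X\bar U/\sqrt n$ be an orthonormal basis of its column space, with $\col(\bar U)=\col(\wh B)$ and $Z^T\wh Z$ symmetric positive semidefinite. Then $\Xi'=(I-ZZ^T)\wh Z$ has norm $\lesssim\eta$. Since $(Z^T\wh Z)^2=I-\Xi'^T\Xi'$, we get $\|Z^T\wh Z-I\|\lesssim\eta^2$.

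Consequently $\|\wh Z-Z\|\lesssim\eta$. Condition~\ref{c:se} gives $\|\bar U-U\|\lesssim\eta$, and so $d(\wh U,U)\lesssim\eta$. The columns of $\Xi'$ lie in one $\mathcal L_S$. So $\bar V=Y^T\wh Z/\sqrt n$ satisfies, by \eqref{eq:rot},
\begin{equation}\label{eq:V}
\|\bar V-V^\circ\|\le\|V^\circ\|\,\|Z^T\wh Z-I\|+\|Y^T\Xi'\|/\sqrt n\lesssim\eps\eta\sqrt q .
\end{equation}
The output is $\wh U=\bar UH$ and $\wh V=\bar VH$, where the orthogonal matrix $H$ diagonalizes $\bar V^T\bar V$. Under the gap assumption, (F4) and \eqref{eq:V} give $\|H-I\|\lesssim\eps\eta$ for suitable signs. The bounds for $\wh u_k$ and $\wh v_k$ follow. The bounds for the layers follow from
\[
\wh C_k-C_k^\circ=(\wh u_k-u_k^\circ)\wh v_k^T+u_k^\circ(\wh v_k-v_k^\circ)^T. \qquad\qed
\]

\subsection{Proof of Theorem~\ref{th:links}}

Write $f(z)=\E(y\mid z)$ and $V=\E(yz^T)$. By Stein's identity, the $j$th row of $V$ is $\alpha_jw_j^T$, where $\alpha_j=\E h_j'(w_j^Tz)\in[c,K]$. So all singular values of $V$ are of order $\sqrt q$.

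\paragraph{Step 1: the first half.} We have $\E\{\|y\|^2(1+\|z\|^2)\}\lesssim q$. By Markov's inequality, with probability at least $1-\delta/4$, on both halves
\[
\|Y\|_F^2\lesssim nq,\quad \|Y^TXU_0/n-V\|_F+\|\bar y-\E y\|\lesssim\sqrt{q/n},\quad \|U_0^TPU_0-I\|\lesssim n^{-1/2}.
\]
This gives Condition~\ref{c:sig} with a larger constant. Condition~\ref{c:se} holds with high probability by (F2) and a union bound.

Apply \eqref{eq:V} on the first half, with $\nu\le1$. It yields an orthogonal $H$ with $\|\wh V-VH\|\lesssim\eps\sqrt q$. We condition on the first half and replace $(U_0,w_j)$ by $(U_0H,H^Tw_j)$, so that $H=I$.

\paragraph{Step 2: the mean score is a monotone map.} Let $\bar h_j=h_j-\E h_j(w_j^Tz)$ and
\[
\Phi(z)=q^{-1}\sum_j\alpha_j\int_0^{w_j^Tz}\bar h_j(u)\,du,\qquad g(z)=\nabla\Phi(z)=V^T\{f(z)-\E y\}/q .
\]
The Hessian of $\Phi$ is $q^{-1}\sum_j\alpha_jh_j'(w_j^Tz)w_jw_j^T$. On each bounded set it is at least a positive constant times $I$.

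For $u\ge2$, monotonicity and the Lipschitz bound give
\[
\bar h_j(u)\ge\tfrac12\min_{[1,2]}\underline h-K\,\E(w_j^Tz-u)_+ .
\]
So $\bar h_j\ge c$ on $[C,\infty)$. Likewise $\bar h_j\le-c$ on $(-\infty,-C]$. Also $|\bar h_j(u)|\le K(|u|+1)$. It follows that
\[
\Phi(z)\ge c\,q^{-1}\sum_j|w_j^Tz|-C\ge c\|z\|-C .
\]
As $\Phi(0)=0$, the function $\Phi$ has a minimizer $z_*$ with $\|z_*\|\le C$. Let $\mathcal B$ be the closed unit ball centered at $z_*$. Then $\nabla g\succeq c_1I$ on $\mathcal B$ for a constant $c_1>0$. By convexity, $\|g\|\ge c_1$ outside $\mathcal B$.

\paragraph{Step 3: inverting the estimated map.} Let $\wh g(z)=\wh V^T\{f(z)-\bar y\}/q$. The derivatives of $f$ of orders $1,\dots,\beta$ have norm $\lesssim\sqrt q$. So those of $\wh g$ are bounded, and
\[
\|\wh g(z)-g(z)\|\lesssim\eps(1+\|z\|),\qquad \|\nabla\wh g-\nabla g\|\lesssim\eps .
\]
Hence $\langle\wh g(z)-\wh g(z'),z-z'\rangle\ge\frac{c_1}2\|z-z'\|^2$ on $\mathcal B$, and $\|\wh g(z_*)\|\lesssim\eps$.

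If $\|t\|\le c_1/4$, the field $\wh g-t$ points strictly outward on the boundary of $\mathcal B$. By Brouwer's theorem it has a zero inside. So $\wh g$ restricted to $\mathcal B$ has an inverse $\psi$ on the ball $\{\|t\|\le c_1/4\}$. By the inverse function theorem, $\psi$ has bounded derivatives up to order $\beta$. Put $R_0=c_1/(8\sqrt r)$.

With probability at least $1-\delta/10$, all $z_i$ in the second half satisfy $\|z_i\|\lesssim\sqrt{\log n}$. Since $\eps^2\log n\le c$, every $z_i\notin\mathcal B$ then has $\|\wh g(z_i)\|\ge c_1/2$. Consequently
\begin{equation}\label{eq:inv}
\|\wh g(z_i)\|_\infty\le2R_0\quad\text{implies}\quad z_i=\psi(\wh g(z_i)).
\end{equation}

\paragraph{Step 4: the leakage.} We have $t_i=\wh g(z_i)+\xi_i$ with $\E(\|\xi_i\|^2\mid z_i)\lesssim1/q$. If $q$ is bounded by a constant, the bound $\nu\le1$ suffices. Otherwise $\|\xi_i\|\le R_0/2$ with conditional probability at least $1/2$. Also $\|\wh g(z)\|\le R_0/2$ on a ball of constant radius around $z_*$. So $\Pr(\|t_i\|_\infty\le R_0)\ge3\kappa$ if $\kappa$ is a small enough constant. Thus $\wh R\le R_0$ with probability at least $1-e^{-cn}$.

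Let $i\in I$. If $\|\xi_i\|\le R_0$, then \eqref{eq:inv} gives $\|z_i-\psi(t_i)\|\lesssim\|\xi_i\|$. If $\|\xi_i\|>R_0$, then $\|z_i-\psi(t_i)\|\le\|z_i\|+C\lesssim(1+\|z_i\|)\|\xi_i\|$. Markov's inequality therefore gives, with probability at least $1-\delta/10$,
\[
\sum_{i\in I}\|z_i-\psi(t_i)\|^2\lesssim n/q .
\]
On each cube, $\psi$ is within $CJ^{-\beta}\lesssim n^{-\beta/r}$ of its Taylor polynomial of degree $\beta-1$. The projector $N$ annihilates these piecewise polynomials and ignores the coordinates outside $I$. Hence
\[
\nu\lesssim\|NXU_0\|_F/\sqrt n\lesssim q^{-1/2}+n^{-\beta/r}.
\]
Given the first half, $N$ is a function of the responses in the second half. Theorem~\ref{th:main} now gives the upper bound.

\paragraph{Step 5: the lower bound.} Use the matrices $U_i$ and $U_c$ from Step 1 of the proof of Theorem~\ref{th:lower}, with $P=I$, any unit $x$, and $a^2=c\,s\log(ep/s)/(nq)$. For both response types, the Kullback--Leibler divergence of one response is at most half the squared difference of the linear predictors. So the divergence between the models $U_i$ and $U_c$ is at most $nqa^2$. This is a small multiple of the logarithm of the number of hypotheses, and Fano's inequality completes the proof. \qed

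\subsection{Proof of Theorem~\ref{th:gauss}}

The next lemma improves on Proposition~\ref{prop:path} by centering the Gram matrix. The split of the spectrum into a head and a tail follows Bartlett et al. (2020). For white noise, the resulting term in $\mu$ corresponds to the second order term in the singular subspace bounds of Cai and Zhang (2018).

\begin{lemma}\label{lem:leak}
Under Condition~\ref{c:gauss}, $\|N_0Z\|\lesssim\tau(\mu_{n/8})$ with probability at least $1-Ce^{-cn}$.
\end{lemma}

\begin{proof}
Write $\mu=\mu_{n/8}$. Rotating the responses does not change $YY^T$, so we take $\Sigma$ diagonal and $E=G\Sigma^{1/2}$. Call the first $\min(q,\lfloor n/4\rfloor)$ responses the head and the rest the tail. The subscript $h$ or $t$ means that the other part is set to zero.

The eigenvalues are decreasing, so $\|\Sigma_t\|\le\sqrt8\,\mu$. Also $\tr\Sigma_t^2\le n\mu^2$. By (F3), the matrix $W=E_tE_t^T-(\tr\Sigma_t)I$ satisfies $\|W\|\lesssim n\mu$.

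Let $\mathcal L\subset\R^q$ be spanned by the head coordinates and the columns of $\Sigma_t^{1/2}V$. Its dimension is at most $n/4+r$. Let $G_{\mathcal L}$ be $G$ times an orthonormal basis of $\mathcal L$. Applying (F2) to $G_{\mathcal L}$ and to its component orthogonal to $Z$ shows that
\begin{equation}\label{eq:wc}
\text{all singular values of }(Z,\ n^{-1/2}G_{\mathcal L})\text{ lie in }[c,C].
\end{equation}

We first locate the lower half of the spectrum. The matrix $YY^T-E_tE_t^T$ has rank at most $n/4+2r<n/2$. So the $\lceil n/2\rceil$th eigenvalue of $YY^T$ is at most $\tr\Sigma_t+\|W\|$. Let $\Pi$ project onto $\col(V_t)$. Then
\[
YY^T\succeq Y_t(I-\Pi)Y_t^T=E_tE_t^T-E_t\Pi E_t^T,
\]
and $\|E_t\Pi\|^2\lesssim n\|\Sigma_t\|$ by \eqref{eq:wc}. Together these give
\begin{equation}\label{eq:window}
\|N_0\{YY^T-(\tr\Sigma_t)I\}\|\lesssim n\mu .
\end{equation}

Now fix a unit vector $x$, and let $b=Vg+\Sigma w$ attain the minimum in \eqref{eq:tau}. By \eqref{eq:wc} there is a vector $\zeta\in\R^n$ with
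\[
Z^T\zeta=g,\qquad G^T\zeta-\sqrt n\,\Sigma^{1/2}w\perp\mathcal L,\qquad \|\zeta\|\lesssim\|g\|+\|\Sigma^{1/2}w\| .
\]
Then $Y_h^T\zeta=\sqrt n(V_hg+\Sigma_hw)$ and $V_t^TE_t^T\zeta=\sqrt n\,V^T\Sigma_tw$. Put $b'=Vg+\Sigma_hw$. Expanding $YY^T=Y_hY_h^T+Y_tY_t^T$ gives
\begin{align*}
\{YY^T-(\tr\Sigma_t)I\}\zeta&=\sqrt n\,Yb'+nZV^T\Sigma_tw+W\zeta\\
&=nZx+\sqrt n\,Eb'+W\zeta .
\end{align*}
Since $\Sigma^{1/2}b'\in\mathcal L$, \eqref{eq:wc} yields
\[
\|Eb'\|/\sqrt n\lesssim\|\Sigma^{1/2}b'\|\le\|\Sigma^{1/2}b\|+\|\Sigma_t\|\,\|\Sigma^{1/2}w\| .
\]
Apply $N_0$ to the identity above and use \eqref{eq:window}. We obtain
\[
\|N_0Zx\|\lesssim\|\Sigma^{1/2}b\|+\mu(\|g\|+\|\Sigma^{1/2}w\|)\lesssim\tau(\mu).\qedhere
\]
\end{proof}

It remains to compare the oracle layers with the true ones. The columns of $E_1=E^TZ$ are i.i.d.\ $\mathcal N(0,\Sigma)$. By (F1) and (F3), with probability at least $1-\delta/3$,
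\begin{gather*}
\|E\|_F^2\lesssim nq,\qquad \|E_1\|\lesssim\omega\sqrt{nq},\\
\|V^TE_1\|^2\lesssim\ell\|V^T\Sigma V\|,\qquad \|E_1^TE_1-(\tr\Sigma)I\|\lesssim\ell\sqrt{\tr\Sigma^2}.
\end{gather*}
Let $V_1=V+E_1/\sqrt n$. The oracle vectors $u_k^\circ$ and $v_k^\circ$ are the columns of $UH$ and $V_1H$, where the orthogonal matrix $H$ diagonalizes $V_1^TV_1$. Since $\omega\lesssim\eps$, Condition~\ref{c:sig} and the gap assumption of Theorem~\ref{th:main} hold with a larger constant.

For $r\ge2$ we have $\|V_1^TV_1-(\tr\Sigma/n)I-V^TV\|\lesssim\rho q$. So (F4) gives $\|H-I\|\lesssim\rho$. For $r=1$ we have $H=1$. Using $\rho\lesssim\omega$, we conclude that
\[
\|u_k^\circ-u_k^*\|\lesssim\rho,\qquad q^{-1/2}\|v_k^\circ-v_k^*\|\lesssim\omega .
\]
Combine these bounds with Theorem~\ref{th:main} and Lemma~\ref{lem:leak}. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

The following lemma shows that a shift in the squared norm of a Gaussian vector is hard to detect. Its constants are absolute.

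\begin{lemma}\label{lem:shift}
Let $y$ be Gaussian with any mean and with covariance eigenvalues $\lambda_j'$. For $\theta>0$ put $\Lambda^2=\sum_j\min(\lambda_j',\theta)^2$. If $\Lambda\ge C\theta$ and $|\Delta|\le\Lambda^2/(C\theta)$, then for every Borel $\psi:\R\to[0,1]$,
\[
\E\psi(\|y\|^2+\Delta)\le\tfrac1{20}+e^{C(1+\Delta^2/\Lambda^2)}\,\E\psi(\|y\|^2).
\]
\end{lemma}

\begin{proof}
After rotating and absorbing deterministic coordinates into $\psi$, write $y_j=m_j+\sqrt{\lambda_j'}\,g_j$ with $\lambda'_j>0$ and independent standard normal $g_j$. Let $B$ be diagonal with entries $b_j=\min(\lambda_j',\theta)^2/\lambda_j'\le\min(\lambda_j',\theta)$. Put
\[
S=\E\,y^TBy=\Lambda^2+\sum_jb_jm_j^2,
\]
\[
W_1=\sum_jb_j\Big(\frac{y_jg_j}{\sqrt{\lambda_j'}}-1\Big),\qquad W_2=\sum_jb_j^2\Big(g_j^2+\frac{y_j^2}{\lambda_j'}\Big).
\]
Direct calculation gives $\mathrm{Var}(y^TBy)\le4\theta^2S$, $\E W_1^2\le2S$ and $\E W_2\le2S$. So the open set
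\[
\mathcal G=\{y^TBy>S/2,\ |W_1|<C\sqrt S,\ W_2<CS\}
\]
has probability at least $19/20$.

For $y\in\mathcal G$ and $|t|\le1/\theta$, the function $t\mapsto\|e^{tB}y\|^2$ has derivative at least $e^{-2}S$. Hence there is a smooth function $t=t(y)$, with $|t|\le e^2|\Delta|/S<1/\theta$, such that $F(y)=e^{tB}y$ satisfies $\|F(y)\|^2=\|y\|^2+\Delta$. The map $F$ is injective, because the norm is strictly increasing along each curve $t\mapsto e^{tB}y$. Implicit differentiation gives
\[
\det DF(y)=e^{t\tr B}\,\frac{y^TBy}{y^TBe^{2tB}y}\ge e^{t\tr B-2}.
\]
Let $\varphi$ be the density of $y$, and put $u_j=e^{tb_j}-1=tb_j+O(t^2b_j^2)$. On $\mathcal G$,
\begin{align*}
\log\frac{\varphi(y)}{\varphi(F(y))\det DF(y)}
&\le2-t\tr B+\sum_j\Big(\frac{u_jy_jg_j}{\sqrt{\lambda_j'}}+\frac{u_j^2y_j^2}{2\lambda_j'}\Big)\\
&\le2+tW_1+Ct^2W_2\le C(1+\Delta^2/\Lambda^2).
\end{align*}
A change of variables on $\mathcal G$ proves the claim.
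\end{proof}

Write $\mu=\mu_{Ln}$ and $\tau=\tau(\mu)$. Let $x$ be a unit eigenvector for the least eigenvalue in \eqref{eq:tau2}. For a small constant $c_0$ put
\[
a^2=\min\{1/4,\ c_0\tau^2s\log(ep/s)/n\},\qquad \mathcal I=na^2/\tau^2\le c_0\,s\log(ep/s)\le c_0n .
\]

\paragraph{Step 1: the hypotheses.} Let $U$ be supported on the first $r$ rows, with $U^TPU=I$. By Massart (2007, Lemma~4.10), there are binary vectors $\vartheta_1,\dots,\vartheta_M$ supported on the other coordinates with three properties. Each has $s-r$ ones, their pairwise Hamming distances are at least $(s-r)/2$, and $\log M\ge c\,s\log(ep/s)$.

Let $h_i=c_i(\vartheta_i-UU^TP\vartheta_i)$, with $c_i>0$ chosen so that $f_i=Xh_i/\sqrt n$ is a unit vector. Then $f_i\perp XU$ and $c_i^2\ge\phi/(s-r)$. Hence $\|f_i-f_j\|^2\ge\phi\|h_i-h_j\|^2\ge\phi^2/2$ for $i\ne j$. Put
\[
U_c=U(I-a^2xx^T)^{1/2},\qquad U_i=U_c+a\,h_ix^T .
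\]
Each $U_i$ is $s$-sparse and $U_i^TPU_i=I$. The squared $P$-distance from $U_ix$ to $\col(U_j)$ is
\[
1-(1-a^2\|f_i-f_j\|^2/2)^2\ge a^2\phi^2/4 .
\]
By Condition~\ref{c:se}, $d(U_i,U_j)\ge2c_2a$ for a constant $c_2>0$.

\paragraph{Step 2: reduction to the Gram matrix.} Let $\E_i$ and $\E_c$ refer to the models $Y=XU_iV^T+E$ and $Y=XU_cV^T+E$ with noise covariance $\Sigma$. Given an estimator, let $\psi_i(Y)$ be the probability that $d(\wh U(YO^T),U_i)<c_2a$ when $O$ is Haar distributed on the orthogonal group. Then $\sum_i\psi_i\le1$, and each $\psi_i$ depends only on $YY^T$. We will show that
\begin{equation}\label{eq:key}
\E_i\psi_i\le\tfrac14+e^{C(1+\mathcal I)}\,\E_c\psi_i .
\end{equation}
Averaging over $i$ then bounds the average success probability by $1/4+e^{C(1+\mathcal I)}/M\le1/2$, which proves the theorem.

Fix $i$ and complete $f_i$ to an orthonormal basis of $\R^n$. In this basis $Y$ consists of the row $y^T=f_i^TY$ and an independent $(n-1)\times q$ matrix $W$. The law of $W$ is the same under both models. The vector $y$ has covariance $\Sigma$. Its mean is $a\sqrt n\,Vx$ under $\E_i$ and $0$ under $\E_c$. Moreover $\psi_i=\Psi(W,Wy,\|y\|^2)$ for some function $\Psi$.

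Let $b=(\Sigma+\mu^2\Gamma^{-1})^{-1}a\sqrt n\,Vx$, $\xi=\Sigma b$ and $\zeta=\mu^2\Gamma^{-1}b$. By \eqref{eq:tau2},
\begin{equation}\label{eq:split}
\xi+\zeta=a\sqrt n\,Vx,\qquad \xi^T\Sigma^{-1}\xi\le\mathcal I,\qquad \zeta^T\Gamma\zeta\le\mu^2\mathcal I .
\end{equation}
If $\mu=0$, then $\zeta=0$. The Gaussian likelihood ratio is then at most $e^{C(1+\mathcal I)}$ with $\E_i$-probability at least $3/4$, which gives \eqref{eq:key}. From now on let $\mu>0$, so that $q>Ln$.

\paragraph{Step 3: hiding $\zeta$ from $Wy$.} Take $\Sigma$ diagonal. Put $\theta=\lambda_{Ln}$, $D=\mathrm{diag}\{\min(\lambda_j,\theta)\}$ and
\[
\Lambda^2=\tr D^2=Ln\theta^2+n\mu^2 .
\]
The matrix $WD\Sigma^{-1/2}$ equals $GD$ plus a deterministic matrix of rank at most $r$. Let $\Pi$ project onto the row space of the latter. By (F3), with probability at least $1-2e^{-n}$,
\[
\sigma_{n-1}(WD\Sigma^{-1/2})^2\ge\lambda_{\min}\{GD(I-\Pi)DG^T\}\ge\Lambda^2-r\theta^2-C(\sqrt n\,\theta\Lambda+n\theta^2).
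\]
Here $C$ is absolute and $r\le n$. So the right side is at least $\Lambda^2/2$ when $L$ is a large absolute constant.

Also $\E\|W\zeta\|^2\le n\zeta^T\Gamma\zeta\le\Lambda^2\mathcal I$. Hence, except with probability $1/10$, there is a vector $w=w(W)$ with $WD\Sigma^{-1/2}w=W\zeta$ and $\|w\|^2\lesssim\mathcal I$. Condition on such a $W$ and put $\chi=D\Sigma^{-1/2}w$. Then
\begin{equation}\label{eq:chi}
W\chi=W\zeta,\qquad \chi^T\Sigma^{-1}\chi\lesssim\mathcal I,\qquad \chi^T\Sigma\chi\lesssim\theta^2\mathcal I,\qquad \|\chi\|^2\lesssim\theta\mathcal I .
\end{equation}
Under $\E_i$, the vector $y'=y+\chi-\zeta$ has law $\mathcal N(\xi+\chi,\Sigma)$ and satisfies $Wy'=Wy$.

\paragraph{Step 4: hiding the change in $\|y\|^2$.} The difference
\[
\Delta=\|y\|^2-\|y'\|^2=-2(\chi-\zeta)^Ty'+\|\chi-\zeta\|^2
\]
is Gaussian. Its mean is $\|\zeta\|^2-\|\chi\|^2-2(\chi-\zeta)^T\xi$, and its standard deviation is $2\|\Sigma^{1/2}(\chi-\zeta)\|$. Since $\theta,\mu\le\Lambda/\sqrt n$, \eqref{eq:split} and \eqref{eq:chi} give
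\begin{gather*}
\|\Sigma^{1/2}(\chi-\zeta)\|\lesssim\Lambda\sqrt{\mathcal I/n},\qquad |(\chi-\zeta)^T\xi|+\|\chi\|^2\lesssim\Lambda\mathcal I/\sqrt n,\\
\|\zeta\|^2=a\sqrt n\,x^TV^T\zeta-\xi^T\zeta\le\Lambda\sqrt{\mathcal I}+\Lambda\mathcal I/\sqrt n .
\end{gather*}
Let $\mathcal A$ be the event that $|\Delta|\le C\Lambda\sqrt{\mathcal I}$ and that the likelihood ratio of $\mathcal N(\xi+\chi,\Sigma)$ to $\mathcal N(0,\Sigma)$ at $y'$ is at most $e^{C(1+\mathcal I)}$. As $\mathcal I\le n$, this event has probability at least $9/10$.

Condition further on the $n+1$ linear statistics $Wy'$, $(\chi-\zeta)^Ty'$ and $(\xi+\chi)^T\Sigma^{-1}y'$. They determine $\Delta$ and $\mathcal A$. The conditional law of $y'$ is Gaussian, and its covariance differs from $\Sigma$ by a matrix of rank at most $n+1$. Its eigenvalues therefore satisfy $\lambda_j'\ge\lambda_{j+n+1}$, and
\[
\sum_j\min(\lambda_j',\theta)^2\ge\Lambda^2-(n+1)\theta^2\ge\Lambda^2/2 .
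\]
On $\mathcal A$ we have $|\Delta|\theta\lesssim\Lambda^2\sqrt{\mathcal I/n}\le\sqrt{c_0}\,\Lambda^2$. So Lemma~\ref{lem:shift} applies when $c_0$ is small. Given $W$, it yields
\begin{align*}
\E_i\Psi(W,Wy,\|y\|^2)&=\E_i\Psi(W,Wy',\|y'\|^2+\Delta)\\
&\le\tfrac1{10}+\tfrac1{20}+e^{C(1+\mathcal I)}\,\E_i\{\mathbf 1_{\mathcal A}\Psi(W,Wy',\|y'\|^2)\}\\
&\le\tfrac3{20}+e^{2C(1+\mathcal I)}\,\E_c\Psi(W,Wy,\|y\|^2).
\end{align*}
The last line uses the bound on the likelihood ratio on $\mathcal A$. Integrating over $W$ and adding the exceptional probability $1/10$ gives \eqref{eq:key}. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bahadori, M. T., Zheng, Z., Liu, Y., and Lv, J. (2016). Scalable interpretable multi-response regression via SEED. arXiv:1608.03686.

Bartlett, P. L., Long, P. M., Lugosi, G., and Tsigler, A. (2020). Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci.}, 117.

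Bing, X., Ning, Y., and Xu, Y. (2022). Adaptive estimation in multivariate response regression with hidden variables. \emph{Ann. Statist.}, 50.

Bunea, F., She, Y., and Wegkamp, M. H. (2012). Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. \emph{Ann. Statist.}, 40.

Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Ann. Statist.}, 46.

Chen, K., Dong, R., Xu, W., and Zheng, Z. (2020). Statistically guided divide-and-conquer for sparse factorization of large matrix. arXiv:2003.07898.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. 1.

Donnat, C. and Tuzhilina, E. (2024). Canonical correlation analysis as reduced rank regression in high dimensions. arXiv:2405.19539.

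Fung, W. K., He, X., Liu, L., and Shi, P. (2002). Dimension reduction based on canonical correlation. \emph{Statist. Sinica}, 12.

Gao, C., Ma, Z., and Zhou, H. H. (2017). Sparse CCA: adaptive estimation and computational barriers. \emph{Ann. Statist.}, 45.

Jain, P., Tewari, A., and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. \emph{NeurIPS}.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.}, 86.

Lin, Q., Zhao, Z., and Liu, J. S. (2019). Sparse sliced inverse regression via lasso. \emph{J. Amer. Statist. Assoc.}, 114.

Liu, H. and Barber, R. F. (2020). Between hard and soft thresholding: optimal iterative thresholding algorithms. \emph{Inf. Inference}, 9.

Luo, R. and Qi, X. (2017). Signal extraction approach for sparse multivariate response regression. \emph{J. Multivariate Anal.}, 153.

Ma, Z., Ma, Z., and Sun, T. (2020). Adaptive estimation in two-way sparse reduced-rank regression. \emph{Statist. Sinica}, 30.

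Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.

Plan, Y. and Vershynin, R. (2016). The generalized lasso with non-linear observations. \emph{IEEE Trans. Inform. Theory}, 62.

Schmidt, R. (1986). Multiple emitter location and signal parameter estimation. \emph{IEEE Trans. Antennas Propag.}, 34.

She, Y. (2017). Selective factor extraction in high dimensions. \emph{Biometrika}, 104.

Uematsu, Y., Fan, Y., Chen, K., Lv, J., and Lin, W. (2019). SOFAR: large-scale association network learning. \emph{IEEE Trans. Inform. Theory}, 65.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Yu, Y., Wang, T., and Samworth, R. J. (2015). A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika}, 102.

Zheng, Z., Bahadori, M. T., Liu, Y., and Lv, J. (2019). Scalable interpretable multi-response regression via SEED. \emph{J. Mach. Learn. Res.}, 20(107).

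Zheng, Z., Li, Y., Wu, J., and Wang, Y. (2020). Sequential scaled sparse factor regression. arXiv:2011.08521.
\par}

\end{document}
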